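# A Study on the Dimension of Parameter Vector Specifications

Claude

*Autonomous unpublished manuscript*

## Abstract

"*Highest cosine = best learnware*". The Parameter Vector (PAVE) specification rests on this rule. Its existing analysis treats the vector as a kernel mean embedding, that is, as a sum over samples. Fine-tuning can also produce vectors that are not sums, and we ask whether this freedom ever permits a shorter specification. For linear models on fixed features, under the logistic and hinge losses, we determine the least dimension in which a cosine always identifies an $\epsilon$-optimal learnware, up to constant factors in the exponent. For models of norm at most $R$, non-additive task vectors are superpolynomially shorter than every kernel mean embedding exactly when the user has $o(\log(R/\epsilon))$ samples. The lower bounds cover every backbone and every optimizer, at unlimited precision. For the hinge loss with logarithmically many samples, one cosine needs dimension $e^{\Theta(R/\epsilon)}$, whereas a ratio of two cosines needs only quasi-polynomial dimension.

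## 1 Introduction

"*Highest cosine = best learnware*". Suppose that a user has a handful of labeled examples and wants a model from a Learnware Dock System (Zhou, 2016; Zhou and Tan, 2024). She cannot test every model, and she will not upload her data. With the **Parameter Vector (PAVE)** specification (Tan et al., 2025; Shi et al., 2026), she fine-tunes a shared backbone and submits the change in its parameters. Each developer has submitted such a vector too, and the system returns the model with the largest cosine.

Shi et al. (2026) support this rule by a connection with the Reduced Kernel Mean Embedding (RKME) specification. Under a neural tangent kernel (NTK) assumption, they write PAVE as a sum of per-sample gradients, so that it ranks models as a kernel mean embedding does. In general, however, fine-tuning lets samples interact, because each gradient depends on the earlier updates. *Can this interaction give a shorter specification than every kernel mean embedding, and for which users?*

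The difficulty is that identification needs only the correct **order** of the models. The cosine may be an arbitrarily steep function of the loss, and this function may differ between users. Lower bounds for approximating loss values therefore do not apply. Sign-rank, the usual tool for orderings, turns out to be too weak as well.

Let $R$ bound the model norm, let $\epsilon$ be the tolerated excess loss, and put $\kappa=R/\epsilon$. For users with $m\ge2$ samples, we obtain the following orders for the logarithm of the optimal dimension, apart from the logarithm of the feature dimension.

| Loss | Best kernel mean embedding | Best cosine specification of any kind |
|---|---|---|
| Logistic, $\epsilon\le1/R$ | $R\log\kappa$ | $R\min\{m,\log\kappa\}$ |
| Hinge | $\kappa$ | $\kappa\min\{1,m/\log\kappa\}$ |

The contributions are the following.

- We construct task vectors that multiply over the samples, and prove that for few-shot users they beat every additive specification.
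- We prove matching lower bounds for all cosine specifications. After $\log\kappa$ samples, a kernel mean embedding is within a polynomial of the best fine-tuning procedure. No NTK assumption on that procedure is needed.
- We show that a second task vector removes the exponential cost of the hinge loss for few-shot users.

## 2 Problem Setup

Candidate models are linear in a fixed $d$-dimensional feature map, such as the tangent features of a network. A model is a vector $w\in\mathbb R^d$ with $\|w\|\le R$. An example with features $\mathbf x$ and label $y=\pm1$ is recorded as $z=-y\mathbf x$, where $\|z\|\le1$. A user task is any tuple $S=(z_1,\dots,z_m)$ of such vectors, and its loss is

$$L_S(w)=\frac1m\sum_{i=1}^m\ell(\langle w,z_i\rangle),\qquad \ell(t)=\log(1+e^t)\quad\text{or}\quad\ell(t)=(1+t)_+ .$$

Identification has three stages.

1. The developer of $w$ submits a nonzero **model vector** $v_w\in\mathbb R^D$.
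2. The user submits a nonzero **task vector** $u_S\in\mathbb R^D$.
3. The system returns a model in its repository that maximizes $\cos(u_S,v_w)$.

We write

$$\kappa=\frac R\epsilon,\qquad \Lambda=\log\kappa,\qquad \bar m=\min\{m,\Lambda\},\qquad \Delta=\begin{cases}R\Lambda&\text{(logistic)},\\ \kappa&\text{(hinge)}.\end{cases}$$

Throughout, we assume that $m\ge2$, $d\ge\kappa^4$ and $\min\{R,\kappa\}\ge R_0$, where $R_0$ is a large absolute constant. For the logistic loss we also assume $\epsilon\le1/R$. The letters $c,C$ denote positive absolute constants, and $\asymp$ means equality up to such factors.

## 3 Methodology

Section 3.1 defines the two classes of specifications, and Section 3.2 constructs them. Section 3.3 shows that both constructions are optimal. Section 3.4 studies a second cosine. Full proofs are in the appendices.

### 3.1 Formalization of Order-Consistent Specifications

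A *specification* is an arbitrary pair of maps $w\mapsto v_w$ and $S\mapsto u_S$. It is **$\epsilon$-consistent** if, for all $S,w,w'$,

$$L_S(w)+\epsilon<L_S(w')\quad\Longrightarrow\quad\cos(u_S,v_w)>\cos(u_S,v_{w'}).\tag{1}$$

Equivalently, in every finite repository, each model of largest cosine has loss within $\epsilon$ of the best one. We assume no continuity or computability. In particular, low-rank PAVE is a specification, with $D$ the number of trained parameters.

A specification is **additive** if $u_S$ is a positive multiple of $\sum_i\chi(z_i)$ for some map $\chi$. These are the kernel mean embeddings with a $D$-dimensional feature space, and this is the form given to PAVE in Lemma 2 of Shi et al. (2026).

Let $D^*$ be the least dimension of an $\epsilon$-consistent specification, and let $D^{\rm add}$ be the least dimension of an additive one.

### 3.2 Construction of Additive and Product Specifications

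An additive specification is obtained by approximating $\ell$ with a polynomial. The logistic loss needs a high degree because of its branch points at $\pm i\pi$. These disappear after exponentiation, which preserves the order of the models:

$$e^{mL_S(w)}=\prod_{i=1}^m\bigl(1+e^{\langle w,z_i\rangle}\bigr).$$

The right side is an inner product in which the task vector is a tensor product over the samples. Its cost in the exponent is linear in $m$. A similar construction works for the hinge loss.

**Lemma 1.** *We have $\log D^{\rm add}\le C(\log d+\Delta)$ and $\log D^*\le C(\log d+m\Delta/\Lambda)$.*

Such a product $\Phi(z_1)\otimes\cdots\otimes\Phi(z_m)$ can be produced by fine-tuning a suitable model. Take parameter blocks $(\theta_0,\dots,\theta_m)$ initialized at $(1,0,\dots,0)$, with per-sample objective $-\sum_{k=1}^m\langle\theta_k,\theta_{k-1}\otimes\Phi(z)\rangle$. After $i$ unit steps of stochastic gradient descent, the blocks beyond $i$ vanish and block $i$ is the product of the first $i$ factors. One epoch therefore leaves the task vector in the last block.

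### 3.3 Theoretical Connection between Arbitrary and Additive Specifications

Our main technical result says that no specification improves on the better of these two constructions.

**Lemma 2.** *We have $D^*\ge d$ and $\log D^*\ge c\,\bar m\Delta/\Lambda$.*

The proof averages the scores into a holomorphic function bounded by $D+1$. It then finds a loss level near which the unknown link between loss and score is nearly linear. When a sample has small weight in the task, its effect stays inside this nearly linear range. The link can then hide neither the branch point of the logistic loss nor the kink of the hinge loss.

Additive specifications gain nothing from a small sample size.

**Lemma 3.** *Suppose that an additive $\epsilon$-consistent specification of dimension $D$ exists for some $m\ge2$. Then, for every sample size, there is a $2000\epsilon$-consistent specification of dimension $D+1$ for features in $\mathbb R^{d-2}$ and models of norm at most $R/2000$.*

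**Theorem 4.** *For both the logistic and the hinge loss,*

$$\log D^*\asymp\log d+\Delta\min\Bigl\{1,\frac{m}{\log\kappa}\Bigr\},\qquad\quad \log D^{\rm add}\asymp\log d+\Delta .$$

*Proof.* Since $D^*\le D^{\rm add}$, Lemmas 1 and 2 give everything except $\log D^{\rm add}\ge c\Delta$. For that bound, apply Lemma 2 to the specification from Lemma 3, with sample size at least $\Lambda$. The product $R\epsilon$ is unchanged and $\Delta$ changes by a bounded factor. The other standing assumptions persist after enlarging $R_0$. ∎

Suppose that $R,\kappa\to\infty$ with $d$ polynomial in $\kappa$. Then $D^{\rm add}$ is superpolynomial in $D^*$ **if and only if $m=o(\log\kappa)$**. For example, with the logistic loss, $\epsilon=1/R$ and constant $m$, the two dimensions are $R^{\Theta(R)}$ and $e^{\Theta(R)}$.

The cost remains large at constant accuracy. The two losses differ by at most $1$, so a $1$-consistent logistic specification is a $3$-consistent hinge specification. When $d\ge R^4$, it therefore needs $\log D\ge cR\min\{1,m/\log R\}$.

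### 3.4 Approximation of the Loss by Two Cosines

**Theorem 5.** *For the hinge loss, there are model vectors $v_w$ and pairs of task vectors $u_S,u'_S$, of dimension at most $d\,e^{Cm\Lambda^3}$, such that for all $S,w$ we have $\cos(u'_S,v_w)>0$ and*

$$\Bigl|R\,\frac{\cos(u_S,v_w)}{\cos(u'_S,v_w)}-L_S(w)\Bigr|\le\frac\epsilon2 .$$

For $m\asymp\log\kappa$ and $d$ polynomial in $\kappa$, the second task vector reduces the dimension from $e^{\Theta(\kappa)}$ to $e^{O(\log^4\kappa)}$.

Theorem 5 also shows why sign-rank cannot prove Lemma 2. After clearing denominators, every comparison in (1) is the sign of an inner product between a vector depending on $S$ and $v_w\otimes v_{w'}$. In this regime, the partial matrix of all required comparisons thus has quasi-polynomial sign-rank.

## 4 Related Work

**Learnware.** RKME is studied by Wu et al. (2023) and Zhou and Tan (2024). Tan et al. (2025) introduce parameter vector specifications, and Shi et al. (2026) relate them to RKME and compress them. That relation compares two similarity scores under an NTK assumption. Theorem 4 compares the best specifications of each kind against the actual loss.

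**Approximating values.** Our additive construction follows the polynomial kernel method (Shalev-Shwartz et al., 2011; Goel et al., 2017) and polynomial approximate sufficient statistics (Huggins et al., 2017). We claim no novelty for it. Dimension lower bounds for approximating values appear in Sherstov (2011) and Kamath et al. (2020), and for retrieval scores in Jayaram (2026) and Jayaram et al. (2026). Jayaram (2026) also uses a monotone transformation of a retrieval score to improve an upper bound. The logarithmic rate of weighted approximation in Appendix A goes back to Freud et al. (1978) and Lubinsky (2006). Our proof of it uses a generating function in the manner of Bizeul and Klartag (2025).

**Preserving orders.** Lienkaemper (2023), Weller et al. (2025) and Agarwal et al. (2026) bound the dimension of order-preserving embeddings through sign-rank. In the few-shot hinge regime, Lemma 2 is exponential where that method can give only a quasi-polynomial bound.

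**Proof techniques.** We use maximum-volume bases (Awerbuch and Kleinberg, 2004), symmetrization (Minsky and Papert, 1969) and a rescaling in the spirit of Zalcman (1975). Products of dual witnesses also turn value bounds into sign bounds in Bouland et al. (2017). Our use of the Borsuk–Ulam theorem follows Hatami et al. (2023). Lemma 3 is a stable form of the uniqueness of additive utility (Debreu, 1960). Theorem 5 uses Newman's (1964) rational functions as Beigel et al. (1995) do.

## 5 Conclusion and Discussions

Interaction between samples can make a specification shorter than any kernel mean embedding, and this advantage ends at logarithmically many samples. For few-shot hinge tasks, changing the matching rule saves far more than changing the fine-tuning procedure.

These are worst-case results over tasks and repositories, and the constants are not optimized. They are compatible with good performance of PAVE on benchmarks. They concern the dimension of the vectors being compared, so they do not bound the size of an implicit encoding such as a reduced set. The constructions use purpose-built features, and we have not tested whether ordinary backbones obtain a similar gain.

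## A Details on the constructions

We use three classical facts (DeVore and Lorentz, 1993). Let $\mathcal E_\varrho$ be the filled ellipse with foci $\pm1$ and semi-axis sum $\varrho>1$.

- **(F1)** The best uniform approximation of $|x|$ on $[-1,1]$ by polynomials of degree $N\ge1$ has error $\asymp1/N$.
- **(F2)** A function holomorphic and bounded by $M$ on $\mathcal E_\varrho$ has a degree-$N$ approximation on $[-1,1]$ with error at most $2M\varrho^{-N}/(\varrho-1)$.
- **(F3)** A degree-$N$ polynomial bounded by $1$ on $[-1,1]$ is bounded by $\varrho^N$ on $\mathcal E_\varrho$, and hence by $5^N$ on the disc $|x|\le2$.

For a real entire function $p(t)=\sum_kc_kt^k$, put $\|p\|=\max_{|t|=2R}|p(t)|$ and

$$\Theta(w)=\bigoplus_{k\ge0}\Bigl(\frac{w}{2R}\Bigr)^{\otimes k},\qquad\Phi_p(z)=\bigoplus_{k\ge0}c_k(2Rz)^{\otimes k}.$$

Then $\langle\Phi_p(z),\Theta(w)\rangle=p(\langle w,z\rangle)$ and $\|\Theta(w)\|\le2$. By Parseval's identity, $\|\Phi_p(z)\|\le\|p\|$.

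### A.1 Proof of Lemma 1

**Step 1: compression.** Suppose that Hilbert space vectors satisfy $\|U_S\|\|V_w\|\le M$, with $M\ge1$, and

$$L_S(w')\ge L_S(w)+\epsilon/2\quad\Longrightarrow\quad\langle U_S,V_{w'}-V_w\rangle\ge1.\tag{2}$$

Round the models to an $\epsilon/8$-net and the samples to a $1/(8\kappa)$-net. Both nets can be taken of size $(C\kappa)^d$, and each loss changes by at most $\epsilon/4$. The Johnson–Lindenstrauss lemma gives a linear map into dimension $CM^2md\Lambda$ that preserves all rounded inner products $\langle U_S,V_w\rangle$ within $1/3$.

Negate the task vectors. Use one new coordinate to give all model vectors the same positive norm, and another to make the task vectors nonzero. The result satisfies (1).

If $U_S=\frac1m\sum_iU_{z_i}$ with $\|U_z\|\|V_w\|\le M$, it suffices to preserve the inner products of single samples. This gives an additive specification of dimension $CM^2d\Lambda$.

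**Step 2: sums.** There is a polynomial $p$ of degree $N\le C\Delta$ with $|p-\ell|\le\epsilon/8$ on $[-R,R]$. For the hinge loss this is (F1). For the logistic loss use (F2) with $\varrho=1+1/R$, since $\ell$ is holomorphic with $|\ell(t)|\le|t|+3$ on $|\operatorname{Im}t|\le1$.

By (F3), $\|p\|\le3R\cdot5^N$. The vectors $U_z=(4/\epsilon)\Phi_p(z)$ and $V_w=\Theta(w)$ satisfy (2) with $M=24\kappa5^N$. This proves the first bound.

**Step 3: products.** Suppose that $\lambda R\asymp\Delta/\Lambda$ and that an entire function $p$ satisfies

$$|\log p-\lambda\ell|\le\lambda\epsilon/8\ \text{ on }[-R,R],\qquad\|p\|\le e^{C\lambda R}.\tag{3}$$

Since $\ell\ge0$, a loss gap of at least $\epsilon/2$ increases $\prod_ip(\langle w,z_i\rangle)$ by at least $e^{-m\lambda\epsilon/8}(e^{m\lambda\epsilon/4}-1)\ge\lambda\epsilon/4$. Hence

$$U_S=\frac4{\lambda\epsilon}\bigotimes_{i=1}^m\Phi_p(z_i),\qquad V_w=\Theta(w)^{\otimes m}$$

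satisfy (2) with $\log M\le C(\Lambda+m\Delta/\Lambda)$. As $\Lambda\le\log d$, this gives the second bound. For the logistic loss, (3) holds with $\lambda=1$ and $p=1+e^t$.

**Step 4: condition (3) for the hinge loss.** Define polynomials $P_k$ by

$$\exp(ix\operatorname{artanh}u)=\sum_{k\ge0}P_k(x)u^k,\qquad|u|<1.$$

Since $|\operatorname{Im}\operatorname{artanh}u|<\pi/4$, Cauchy's estimate gives $|P_k(x)|\le e^{|x|}$ for real $x$. Applied on $|u|=1/2$, it gives $|P_k(x)|\le2^ke^{|x|}$ for complex $x$. Put

$$s(x)=\frac1\pi\int_{|\omega|\le\frac14\log n}\ \sum_{k\le n}P_k(x)\tanh^k\omega\ \frac{d\omega}{1+\omega^2}.$$

This polynomial is real by symmetry, and $|s(x)|\le2^{n+1}e^{|x|}$ on $\mathbb C$.

Compare it with $e^{-|x|}=\frac1\pi\int_{\mathbb R} e^{i\omega x}(1+\omega^2)^{-1}d\omega$. The omitted frequencies contribute at most $C/\log n$. On the retained ones $1-|\tanh\omega|\ge n^{-1/2}$, so the omitted powers contribute at most $\sqrt n\,e^{-\sqrt n}e^{|x|}$. Thus, on the real line,

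$$2\cosh x-s(x)=e^{|x|}\bigl(1+O(1/\log n)\bigr).$$

Take $\lambda=C_*/(\epsilon\Lambda)$, $n=\lceil\lambda R\rceil$, $x=\lambda(1+t)/2$ and $p(t)=e^x(2\cosh x-s(x))$. Since $x+|x|=\lambda\ell(t)$ and $\log n\ge\Lambda/2$, condition (3) holds for a large constant $C_*$. ∎

### A.2 Proof of Theorem 5

Let $\nu(x)=\prod_{k=0}^{n-1}(x+e^{-k/\sqrt n})$ with $n\ge5$. Newman (1964) proves that

$$\Bigl||x|-x\,\frac{\nu(x)-\nu(-x)}{\nu(x)+\nu(-x)}\Bigr|\le3e^{-\sqrt n}\quad\text{on }[-1,1].$$

The denominator is even with nonnegative coefficients, so it is at least $2\nu(0)\ge e^{-n^{3/2}}$. Also, $|\nu|\le3^n$ on $|x|\le2$. Take $x=(1+t)/(R+1)$ and $n=\lceil C\Lambda^2\rceil$. We obtain polynomials with $\|P\|,\|Q\|\le e^{C\Lambda^3}$ such that $Q\ge1$ and $|P/Q-\ell/R|\le1/(8\kappa)$ on $[-R,R]$.

Put $V_w=\Theta(w)^{\otimes m}$ and $U'_S=\bigotimes_i\Phi_Q(z_i)$. Let $U_S$ be the average of the $m$ tensors obtained by replacing one factor $\Phi_Q(z_i)$ with $\Phi_P(z_i)$. Then $\langle U'_S,V_w\rangle\ge1$, and $\langle U_S,V_w\rangle/\langle U'_S,V_w\rangle$ is within $1/(8\kappa)$ of $L_S(w)/R$.

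Round and project as in Step 1, now preserving inner products within $c/\kappa$. Rounding changes $L_S/R$ by at most $1/(4\kappa)$, and projection changes the ratio by at most $1/(8\kappa)$. Finally, pad the model vectors to one common norm and the task vectors to another, using separate coordinates. The ratio of inner products becomes a ratio of cosines. ∎

## B Details on the lower bound

We prove Lemma 2. Fix an $\epsilon$-consistent specification and normalize $\|v_w\|=1$.

First we show $D\ge d$. Let $\mathcal N$ be a finite symmetric set of unit vectors such that every unit $z$ has $\langle z,e\rangle>1/2$ for some $e\in\mathcal N$. The map

$$z\mapsto\sum_{e\in\mathcal N}\bigl(\langle z,e\rangle-\tfrac12\bigr)_+\,(v_{-Re}-v_{Re})$$

is odd and continuous. By (1), its value at $z$ has positive inner product with $u_{(z,\dots,z)}$, so it never vanishes on the sphere. The Borsuk–Ulam theorem gives $D\ge d$.

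For the exponential bound, put $\phi(a)=\ell(a+b)-\ell(b)$, with $b=0$ for the logistic loss and $b=-1$ for the hinge loss. Thus $\phi(a)=\log\frac{1+e^a}2$ or $\phi(a)=a_+$. Fix positive integers $q\le\kappa$ and $j$ such that $\eta=j/m$ satisfies $q\eta\le1/2$. Define

$$f(a,t)=t+\eta\sum_{i=1}^q\phi(a_i),\qquad\mathcal B_\rho=\{(a,t)\in\mathbb C^q\times\mathbb C:\|a\|_1\le\rho,\ |t|\le\rho\}.$$

### B.1 From an order to a bounded holomorphic function

**Lemma 6.** *Suppose $\log(D+1)\le\kappa$, and let $\rho=R/32$. There is a function $F$, holomorphic near $\mathcal B_\rho$ and real at real points, with $|F|\le D+1$ on $\mathcal B_\rho$. For real $s,s'\in\mathcal B_\rho$ it satisfies*

$$f(s)+4\epsilon\le f(s')\ \Longrightarrow\ F(s)\le F(s')+\tfrac12,\tag{4}$$

*and moreover $F(0,4\epsilon)-F(0,-4\epsilon)\ge\frac12$.*

*Proof.* **Step 1: the instances.** Let $n=d-1$ and $D'=D+1$. For $\sigma,x_0,\dots,x_q\in\{\pm1\}^n$, set

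$$w_\sigma=\frac R2\Bigl(1,\frac\sigma{\sqrt n}\Bigr),\qquad z_i=\Bigl(\frac{2b_i}R,\frac{x_i}{2\sqrt n}\Bigr),$$

where $b_0=R/4$ and $b_1=\dots=b_q=b$. The task $S_x$ contains $j$ copies of each of $z_1,\dots,z_q$, and its remaining samples equal $z_0$. With $\hat\alpha_i=\langle\sigma,x_i\rangle/n$, we have $L_{S_x}(w_\sigma)=\text{const}+\tilde f(\hat\alpha)$, where

$$\tilde f(\alpha)=(1-q\eta)\bigl[\ell(b_0+R\alpha_0/4)-\ell(b_0)\bigr]+\eta\sum_{i=1}^q\phi(R\alpha_i/4).$$

The function $\tilde f$ vanishes at $0$ and is $R/4$-Lipschitz in the maximum norm. For fixed $x$ and uniform $\sigma$, Hoeffding's inequality gives

$$\Pr\bigl(|\tilde f(\hat\alpha)|>\epsilon\bigr)\le\delta:=2(q+1)e^{-8n/\kappa^2}\le e^{-\kappa^2}.$$

**Step 2: normalizing the scores.** By (1), some increasing affine function $g_x(\sigma)$ of $-\cos(u_{S_x},v_{w_\sigma})$ satisfies

$$g_x\le0\ \text{ if }\tilde f(\hat\alpha)<-2\epsilon,\qquad0\le g_x\le1\ \text{ if }|\tilde f(\hat\alpha)|\le\epsilon,\qquad g_x\ge1\ \text{ if }\tilde f(\hat\alpha)>2\epsilon.$$

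The finitely many functions $g_x$ span a space of dimension at most $D'$. Choose among them a basis $(g^l)$ of maximum volume. By Cramer's rule, each $g_x$ is a combination of the $g^l$ with coefficients in $[-1,1]$.

Let $\Omega=\{\sigma:\max_l|g^l(\sigma)|\le1\}$. Then $\Pr(\sigma\notin\Omega)\le D'\delta$, and $|g_x|\le D'$ on $\Omega$ for every $x$.

**Step 3: averaging.** For independent uniform $x$ and $\sigma$, define the polynomial

$$G(\alpha)=\mathbb E\Bigl[g_x(\sigma)1_\Omega(\sigma)\prod_{k=1}^n(1+\sigma_ky_k)\Bigr],\qquad y_k=\sum_{i=0}^q\alpha_ix_{ik}.$$

For complex $\alpha$ with $\|\alpha\|_1\le1$, the $y_k$ are independent and centered, with $\mathbb E|y_k|^2\le1$. Their products over distinct subsets are therefore orthogonal. By Parseval's identity on the cube, any function $h$ with $|h|\le1$ satisfies

$$\mathbb E_x\Bigl|\mathbb E_\sigma\, h(\sigma)\prod_k(1+\sigma_ky_k)\Bigr|^2\le1.$$

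Applying this to each $g^l1_\Omega$ gives $|G(\alpha)|\le D'$.

For real $\alpha$ with $\|\alpha\|_1\le1$, the product in $G$ is a probability density. Under this law, $x$ and $\sigma$ are each uniform, the $n$ coordinates are independent, and $\mathbb E\hat\alpha=\alpha$. Couple the laws for $\alpha$ and $\alpha'$ so that they share $x$. Outside an event of probability $2(D'+1)\delta$, both $\sigma$ and $\sigma'$ lie in $\Omega$, and their values of $\tilde f$ are within $\epsilon$ of $\tilde f(\alpha)$ and $\tilde f(\alpha')$ respectively.

Outside that event, $g_x(\sigma')-g_x(\sigma)$ is positive if $\tilde f(\alpha)+4\epsilon\le\tilde f(\alpha')$. It is at least $1$ if $\tilde f(\alpha)=-4\epsilon$ and $\tilde f(\alpha')=4\epsilon$. In expectation, the exceptional event costs at most $(2D'+1)\cdot2(D'+1)\delta\le1/2$.

**Step 4: changing variables.** Put $F(a,t)=G(\alpha)$, where

$$\alpha_i=\frac{4a_i}R\quad(i\ge1),\qquad\alpha_0=\frac4R\Bigl[\ell^{-1}\Bigl(\ell(b_0)+\frac t{1-q\eta}\Bigr)-b_0\Bigr].$$

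Here $\ell^{-1}(y)$ is $y+\log(1-e^{-y})$ or $y-1$. On $\operatorname{Re}y\ge1$ it is holomorphic, with derivative of modulus at most $2$. Hence $\|\alpha\|_1\le5/8$ on $\mathcal B_\rho$, and $\tilde f(\alpha)=f(a,t)$ at real points. ∎

### B.2 A loss level with a regular link

**Lemma 7.** *Let $K,\beta\ge0$, and let $h$ be holomorphic near the disc $|\zeta|\le r$. Suppose that $\log|h|\le Kr$ on the disc and $\log|h(x)|\le\beta|x|$ on $[-r,r]$. Then*

$$\log|h(\zeta)|\le CK|\operatorname{Im}\zeta|+C\beta|\zeta|\log(r/|\zeta|)\qquad\text{for }|\zeta|\le r/2.$$

*Proof.* On the upper half-disc, the functions $\frac2\pi\operatorname{Im}(\zeta\log(ir/\zeta))$ and $\frac2\pi\arg\frac{r+\zeta}{r-\zeta}$ are bounded, nonnegative and harmonic. The first equals $|x|$ on the diameter, and the second equals $1$ on the arc. By the maximum principle, $\log|h|$ is at most $\beta$ times the first plus $Kr$ times the second. This gives the bound, and the lower half-disc is symmetric. ∎

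**Lemma 8.** *There is an absolute $c_0>0$ with the following property. Suppose that $0<K\le1/\epsilon$ and $\log(D+1)\le c_0KR$, and let $r=R/512$. Then there is a function $H$, holomorphic near $\mathcal B_{2r}$ and real at real points, with $|H|\le C\epsilon e^{Kr}$. Its restriction $\Psi=H(0,\cdot)$ satisfies*

$$\Psi(0)=0,\quad\Psi'(0)=1,\quad|\Psi'(\zeta)|\le e^{K|\zeta|},\quad|\Psi''(\zeta)|\le CKe^{K|\zeta|}\qquad(|\zeta|\le3r/2),\tag{5}$$

*and at all real points of $\mathcal B_r$,*

$$|H-\Psi(f)|\le C\epsilon\,e^{K|f|}.\tag{6}$$

*Proof.* Put $k=c_0KR$, so that $1\le\log(D+1)\le k\le\kappa$. Take $F$ from Lemma 6, and let $\psi=F(0,\cdot)$. By the mean value theorem, $\psi'(t_1)\ge1/(16\epsilon)$ for some real $t_1$ with $|t_1|\le4\epsilon$. By Cauchy's estimate, $|\psi'|\le2e^k/\rho\le e^k/(16\epsilon)$ on $|t|\le\rho/2$.

Let $\gamma=128k/\rho^2$ and $h(t)=\psi'(t)e^{-\gamma t^2}$, and let $t_0$ maximize $|h|$ on $[-\rho/2,\rho/2]$. Since $\gamma t_1^2\le C/\kappa\le1$,

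$$|\psi'(t_0)|\ge|h(t_0)|\ge\frac1{16e\epsilon}.$$

It follows that $\gamma t_0^2\le k+1$, so $|t_0|\le\rho/8$.

The ratio $|h/h(t_0)|$ is at most $e^{34k}$ on the disc $|t|\le\rho/2$, and at most $1$ on its real diameter. Apply Lemma 7 with $\beta=0$ and then remove the Gaussian factor. For small $c_0$ this gives

$$\Bigl|\frac{\psi'(t_0+\zeta)}{\psi'(t_0)}\Bigr|\le e^{Ck|\zeta|/\rho}\le e^{K|\zeta|}\qquad\text{for }|\zeta|\le\rho/8=2r.$$

Define

$$H(a,t)=\frac{F(a,t_0+t)-\psi(t_0)}{\psi'(t_0)}.$$

For small $c_0$ we have $Kr\ge2k\ge2$, which gives the bound on $H$. Cauchy's estimate on discs of radius $1/K$ completes (5).

Finally, let $y=f(a,t)$, so that $|y|\le3r/2$. By (4),

$$\psi(t_0+y-4\epsilon)-\tfrac12\le F(a,t_0+t)\le\psi(t_0+y+4\epsilon)+\tfrac12 .$$

Hence $|H(a,t)-\Psi(y)|\le4\epsilon e^{K(|y|+4\epsilon)}+8e\epsilon$, which is (6). ∎

Two consequences of (5) and (6) will be used below:

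$$|\Psi(\zeta)-\zeta|\le CK|\zeta|^2\ \text{ for }|\zeta|\le1/K,\qquad K|H|\le Ce^{K|f|}\ \text{ at real points of }\mathcal B_r.\tag{7}$$

For each loss we now choose $K$ with $KR\asymp\bar m\Delta/\Lambda$, assume $\log(D+1)\le c_0KR$, and reach a contradiction. This will prove Lemma 2. The constants $C$ below do not depend on the auxiliary constants $c$ and $B$.

### B.3 The logistic loss

Take $q=1$, $j=\lfloor m/\bar m\rfloor$ and $K=c\bar m$, with $c$ small. Then $c/2\le\eta K\le c$. Since $\epsilon\le\kappa^{-1/2}$, we also have $K\epsilon\le\kappa^{-1/4}$.

Let $h(a)=KH(a,0)$. By (7), $|h(a)|\le Ce^{c|a|}$ on $[-r,r]$, while $|h|\le Ce^{Kr}$ on the disc of radius $r$. Since $r\le\kappa$, Lemma 7 gives $|h|\le C\kappa^{Cc}$ on $|a|\le10$. Put

$$X(a)=h(a)-K\Psi(\eta\phi(a)).$$

By (6), $|X|\le C\kappa^{-1/4}$ on $[-1,1]$.

Continue $X$ analytically once counterclockwise around the circle $|a-i\pi|=\pi$, starting and ending at $0$. Use a fixed finite chain of unit discs, with centers on the circle and consecutive centers at most $1/4$ apart. These discs stay away from the zeros of $1+e^a$, so the branches of $\phi$ on them are bounded by an absolute constant. Every branch of $X$ on the chain is therefore bounded by $M=C\kappa^{Cc}$.

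The two-constants theorem, applied on both halves of the first disc, gives $|X|\le M\kappa^{-\theta_0}$ on $|a|\le1/2$ for an absolute $\theta_0>0$. Hadamard's three-circles theorem, with radii $\frac14,\frac12,1$, passes such a bound to the next disc and halves the exponent. Hence the last branch satisfies

$$|X(0)|\le C\kappa^{Cc-\theta}$$

for an absolute $\theta>0$.

The function $h$ is single-valued, with $h(0)=0$. The last branch of $\phi$ has $\phi(0)=2\pi i$, because the circle encloses exactly one simple zero of $1+e^a$. By (7),

$$|X(0)|=K|\Psi(2\pi i\eta)|\ge2\pi\eta K-C(\eta K)^2\ge c$$

when $c$ is small. Choose $c$ so that also $Cc<\theta/2$. The two estimates are then incompatible for $\kappa\ge R_0$. ∎

### B.4 The hinge loss

Here we accumulate the effect of several kinks. Take $q=\lfloor\bar m/2\rfloor$ and $j=\lfloor m/(2q)\rfloor$, so that $1/4\le q\eta\le1/2$. We will choose $B$ large, then $c$ small, then $R_0$ large. Put

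$$M=\frac\Lambda c,\qquad K=\frac q{M\epsilon},\qquad N=\lceil\log_2M\rceil,\qquad W=BN\epsilon,\qquad s=\frac W{\sqrt q}.$$

These choices ensure

$$K(1+\eta\Lambda)\le\frac c\epsilon,\qquad Ks^2=\frac{B^2N^2}M\,\epsilon\le\epsilon,\qquad Ks\le1,\qquad qW\le\frac r{16}.\tag{8}$$

By (F1) and Hahn–Banach duality, there are probability measures $\mu_0,\mu_1$ on $[-W,W]$ with equal moments up to order $N$ and

$$\Gamma:=q\eta\int a_+\,d(\mu_1-\mu_0)\asymp W/N=B\epsilon .$$

Fix $t=-q\eta\int a_+\,d\mu_0$, and let $Y=f(a,t)$. For $0\le i\le q$, let $\mathbb E_i$ denote expectation over $a\sim\mu_1^{\otimes i}\otimes\mu_0^{\otimes(q-i)}$. Then $\mathbb E_iY=i\Gamma/q$.

**Step 1: the two ends are far apart.** The variable $Y$ is a constant plus $q$ independent terms in $[0,W/(2q)]$. By Hoeffding's lemma, $Y-\mathbb E_iY$ is sub-Gaussian with parameter $s$. Since $Ks\le1$ and $K\Gamma\le CBc$ is small,

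$$\mathbb E_ie^{2K|Y|}\le C,\qquad\mathbb E_i(Y-\mathbb E_iY)^4\le Cs^4 .$$

Expand $\Psi$ to first order at $\mathbb E_iY$. The linear term has mean zero, so (5), (6) and the Cauchy–Schwarz inequality give

$$|\mathbb E_iH-\Psi(\mathbb E_iY)|\le C\epsilon+CKs^2\le C\epsilon .$$

By (7), $\Psi(\Gamma)\ge\Gamma/2$. Therefore

$$\mathbb E_qH-\mathbb E_0H\ge\Gamma/2-C\epsilon.\tag{9}$$

**Step 2: neighbors are close.** Fix all coordinates except $a_i$ in $[-W,W]$, and let $Y_0$ be the value of $Y$ at $a_i=0$. Consider

$$h(a_i)=Ke^{-K|Y_0|}H(a,t)$$

on the disc of radius $r/2$. It is bounded by $Ce^{Kr}$ there, and by $Ce^{\eta K|a_i|}$ on the real diameter. Since $\log(r/W)\le\Lambda$, Lemma 7 and (8) give, on $|a_i|=4W$,

$$\log|h|\le C+CWK(1+\eta\Lambda)\le C+CBcN\le C+N\log2 .$$

So $h$ is within $C2^{-N}$ of its degree-$N$ Taylor polynomial on $[-W,W]$. That polynomial has the same integral under $\mu_0$ and $\mu_1$. Since $K|Y_0|\le K|Y|+1$, averaging over the other coordinates gives

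$$|\mathbb E_iH-\mathbb E_{i-1}H|\le\frac{C2^{-N}}K\le\frac{C\epsilon}q .$$

Summing over $i$ and comparing with (9) yields $\Gamma\le C\epsilon$. This is false for a sufficiently large absolute $B$. ∎

## C Details on additive specifications

We prove Lemma 3 by showing that an additive score must be nearly affine in the loss. Again normalize $\|v_w\|=1$.

**Step 1: an exchange inequality.** Fix $z$ in the unit ball of $\mathbb R^{d-2}$, and put $z_1=(z/2,\frac12,0)$ and $z_2=(0,0,\frac12)$. Let $S$ consist of $\lfloor m/2\rfloor$ copies of $z_1$, with the remaining samples equal to $z_2$. Put $\eta=\lfloor m/2\rfloor/m\in[\frac13,\frac12]$. Then $L_S=X+Y$, where

$$X(w)=\eta\,\ell(\langle w,z_1\rangle),\qquad Y(w)=(1-\eta)\,\ell(\langle w,z_2\rangle).$$

As the last two coordinates of $w$ range over $[0,R/2]$, with the others zero, $(X,Y)$ takes every value in $[1,R/12]^2$.

Let $g_1(w)=-\eta\langle\chi(z_1),v_w\rangle$, $g_2(w)=-(1-\eta)\langle\chi(z_2),v_w\rangle$ and $g=g_1+g_2$. Apply (1) to the two constant tasks and to $S$. An increase of more than $\epsilon$ in $X$, $Y$ or $L_S$ then strictly increases $g_1$, $g_2$ or $g$, respectively. The bounded nondecreasing function $\psi(t)=\sup\{g(w):L_S(w)\le t\}$ therefore satisfies

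$$\psi(L_S(w)-2\epsilon)\le g(w)\le\psi(L_S(w)).\tag{10}$$

Suppose that $t_1+t_2=t_3+t_4$, with all four numbers within $R/100$ of $R/12$. Write them in order as $x+y$, $x'+y'$, $x+y'$ and $x'+y$, with $y=R/24$. Compare two models whose values of $(X,Y)$ are $(x,y)$ and $(x',y')$ with two whose values are $(x+2\epsilon,y'+2\epsilon)$ and $(x'+2\epsilon,y+2\epsilon)$. The second pair has the larger sum of $g_1$ and the larger sum of $g_2$. By (10),

$$\psi(t_1-2\epsilon)+\psi(t_2-2\epsilon)\le\psi(t_3+4\epsilon)+\psi(t_4+4\epsilon).\tag{11}$$

**Step 2: near-linearity.** Let $T=[R/12-R/200,\ R/12+R/200]$. Let $At+A'$ be the chord of $\psi$ over $T$. Its slope $A$ is positive, because (1) is strict. Put

$$\omega=\sup_{t\in T}\,[\psi(t+4\epsilon)-\psi(t-2\epsilon)].$$

For $t,t'\in T$, apply (11) to $(t+6\epsilon,\ t'-6\epsilon,\ t-6\epsilon,\ t'+6\epsilon)$. This gives $\omega\le\psi(t'+10\epsilon)-\psi(t'-8\epsilon)$. The interval $T$ contains at least $|T|/(36\epsilon)$ non-overlapping intervals of length $18\epsilon$, so $\omega\le36A\epsilon$.

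By (11) again, $|\psi(t+h)+\psi(t-h)-2\psi(t)|\le4\omega$ whenever $t\pm h\in T$. Let $E(t)=\psi(t)-At-A'$, and take $h$ to be the distance from $t$ to the nearer endpoint of $T$. Then $2|E(t)|\le\sup_T|E|+4\omega$, so $\sup_T|E|\le4\omega$. Together with (10), this gives

$$|g(w)-AL_S(w)-A'|\le180A\epsilon\qquad\text{whenever }L_S(w)\in T.$$

**Step 3: tasks of any size.** For $\tilde w\in\mathbb R^{d-2}$ with $\|\tilde w\|\le R/2000$, let $w=(2\tilde w,0,w_*)$. Here $w_*\in[0,R/2]$ is chosen so that $Y=R/12$, and it does not depend on $z$. Then

$$L_S(w)=R/12+\eta\,\ell(\langle\tilde w,z\rangle)\in T.$$

Dividing $g$ by $A\eta$, we obtain a vector $\tilde u_z\in\mathbb R^D$ and a number $c_z$ such that, for all $\tilde w$,

$$\bigl|\langle\tilde u_z,v_w\rangle-c_z-\ell(\langle\tilde w,z\rangle)\bigr|\le540\epsilon .$$

Give $\tilde w$ the model vector $(v_w,0)$. Give a task $\tilde S$ of any size the task vector $\bigl(-|\tilde S|^{-1}\sum_{z\in\tilde S}\tilde u_z,\ 1\bigr)$. This specification has dimension $D+1$ and is $2000\epsilon$-consistent. ∎
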